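# Strict Budget Allocation across Concurrent MDPs: An Asymptotically Sharp 1 − 2/√k Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study many independent, finite-horizon MDPs ("users") that run concurrently and draw on one budget, which may never be exceeded. Utilities are non-negative, a free action is always available, charges are observed as they are incurred, and no user can consume more than a $1/k$ fraction of the budget. The standard decomposition enforces the budget only in expectation. We show that the worst-case fraction of its value that survives strict enforcement is $1-2/\sqrt k+O(k^{-2/3})$, with no dependence on the horizon or on the number and size of the MDPs. A polynomial-time policy attains this bound by keeping one standard deviation of future spend in reserve and dropping users at random when the reserve runs short. The matching instances use random (pay-per-click) charges. On them, both committed allocation and stage-by-stage reallocation incur a loss of larger order. When charges are known in advance, the guarantee still holds and the order $1/\sqrt k$ remains tight. Finally, every fixed $k>1$ admits a constant-factor approximation, whereas at $k=1$ the optimal value for $M$ users is NP-hard to approximate within $M^{1-\varepsilon}$.

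## 1 INTRODUCTION

An advertiser who engages many customers over time faces a weakly coupled MDP [16]: the customers evolve independently, but one budget pays for all of them. Boutilier and Lu [6] solve each customer's MDP as a function of its expected budget and then divide the global budget greedily. The resulting policy respects the budget only on average, and it overspends in many of their trials. They propose *dynamic budget reallocation (DBRA)*, which repeats the allocation at every stage. DBRA avoids overspending in their experiments, but it sometimes loses value and has no performance guarantee. This leaves open how much a strict budget must cost and how it should be enforced.

The question is well understood when customers can be handled one after another, as in prophet inequalities [2, 3, 14]. Concurrent users cannot be paused. Dropping one of them late may waste everything already spent on it, so the last few units of budget can carry the value of an entire campaign.

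Our first contribution is a sharp answer for non-negative utilities, when no user can spend more than a $1/k$ fraction of the budget. A simple rule, *reserve-and-thin*, never overspends and retains a $1-(2+o(1))/\sqrt k$ fraction of the expected-budget value. If charges may be random, no policy improves the constant 2, even with unlimited computation. On the instances that show this, committed allocation loses $\Omega(\sqrt{\log k/k})$ and DBRA loses $\Omega(\log k/\sqrt k)$.

Our second contribution shows that some cap on individual spend is needed. If one user can exhaust the budget, the joint problem is as hard to approximate as independent set, even with known charges. Serving only the best single user is then close to the best polynomial-time guarantee.

## 2 MDPS WITH A STRICT SHARED BUDGET

### 2.1 FORMULATION

There are $M$ users and $T$ stages. Each user has its own finite MDP and initial distribution. We include the stage in the state, which allows discounting of utilities. An action earns a non-negative utility and produces a random pair: a non-negative *charge* and a next state. This pair has finite support, and the users' randomness is independent. Every state has a *free* action, whose charge is surely zero.

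Within a stage, users take *turns* in the order $1,\dots,M$. The controller sees all states at the start of the stage, and it sees each charge as soon as it is incurred. Charges are *known* if they are determined by the state and action. In that case the order of turns is immaterial, and we have the joint dynamics of [6]. Random charges also cover pay-per-click pricing.

We scale money so that **each user's charges sum to at most 1 along every trajectory**, and we write $k\ge1$ for the budget. A policy is *strict* if the total charge is at most $k$ with probability one. OPT is the largest expected total utility of a strict policy.

Let $V_i(b)$ be the largest expected utility of user $i$ when its expected charge is at most $b$. The allocation problem of [6] is

$$L(b)=\max\Big\{\sum_i V_i(b_i):\ b_i\ge0,\ \sum_i b_i\le b\Big\}.$$

The function $L$ is concave and non-negative. A polynomial-size linear program in occupancy measures computes it [4], together with a randomized Markov policy for each user, which we call that user's *plan*.

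We have $\mathrm{OPT}\le L(k)$. Indeed, a user can reproduce its behavior under any joint policy by privately simulating the other users, and this preserves its expected utility and charge. Define

$$\rho(k)=\inf\ \mathrm{OPT}/L(k),$$

where the infimum is over all instances with budget $k$ and $L(k)>0$.

**Theorem 1.** *As $k\to\infty$, $\rho(k)=1-2/\sqrt k+O(k^{-2/3})$. More precisely, with absolute implied constants:*

*(a) A polynomial-time strict policy earns at least $\big(1-2/\sqrt k-O(k^{-3/4})\big)L(k)$ on every instance.*

*(b) Some instance with identical users and random charges in $\{0,1\}$ has $\mathrm{OPT}\le\big(1-2/\sqrt k+O(k^{-2/3})\big)L(k)$.*

Part (a) includes known charges, for which a standard example shows that the order $1/\sqrt k$ is necessary. Take one stage, and let each user start with probability $k/M$ in a state where paying 1 earns 1. Then $L(k)=k$. As $M\to\infty$, OPT is at most $E\min\{\mathrm{Poisson}(k),k\}=k-(1+o(1))\sqrt{k/2\pi}$.

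### 2.2 RELATED WORK

**Weakly Coupled MDPs.** Meuleau et al. [16] treat consumable resources by heuristic allocation and reallocation. De Nijs et al. [7, 8] shrink the expected budget in advance and bound the probability of a violation by Hoeffding's inequality. In our setting, a static margin with a multiplicative Chernoff bound gives $1-O(\sqrt{\log k/k})$. This is the best earlier guarantee we know of that is uniform over instances. Much other work concerns constraints that renew at every stage [1, 9, 13], for which optimal control is PSPACE-hard [17].

**Prophet Inequalities.** For customers who are each handled once, Alaei [2] improved the $1-O(\sqrt{\log k/k})$ bound of [12] to $1-1/\sqrt{k+3}$. Jiang, Ma and Zhang [14] found the exact ratio. Alaei, Hajiaghayi and Liaghat [3] obtain $1-1/\sqrt k$ when a customer's charge is revealed after acceptance. We borrow from this work the idea of protecting every customer with high probability, regardless of its value. Compared with [3], Theorem 1(b) shows that concurrency at least doubles the asymptotic worst-case loss.

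**Processes That Can Be Paused.** Constant-factor approximations exist for stochastic knapsack and budgeted bandit problems in which unplayed arms stand still [11, 15]. For Bayesian bandits whose arms can be run in sequence, each using at most a $1/k$ fraction of the plays, Guha [10] obtains the sharp loss $(1+o(1))/\sqrt{2\pi k}$ against the LP bound.

**Singular Control.** The diffusion heuristic behind our potential is a one-sided relative of the spaceship problem of Bather and Chernoff [5]. There, too, corrections become more expensive as uncertainty is resolved. Our proofs use no results from that theory.

## 3 RESERVE-AND-THIN

### 3.1 THE POLICY

Fix a plan for each user. A turn of user $j$ reveals a *record*: its current state, its planned action and the resulting charge. Let $b_j$ and $w_j$ be the conditional mean and variance of the charges that its plan has yet to incur, given its records so far. Both can be tabulated by backward induction. Since the remaining charge lies in $[0,1]$,

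$$0\le w_j\le\min\{b_j,1/4\},\qquad (\text{amount charged to } j)+b_j\le1. \tag{1}$$

The policy maintains a set $A$ of *active* users, initially everyone. Active users follow their plans, and dropped users take free actions forever. Define the *slack* and the remaining variance by

$$S=(\text{remaining budget})-\sum_{j\in A}b_j,\qquad W=\sum_{j\in A}w_j.$$

Reserve-and-thin has two steps.

- **Reserve.** Compute plans that attain $L(k-\lceil\sqrt k\rceil-1)$.
- **Thin.** Before each turn, while $A\ne\emptyset$ and $S<\sqrt W+1$, drop a uniformly random member of $A$.

We assume $k$ is large enough for the first step to be defined. The policy is strict, because an active user moves only when the remaining budget is at least $S\ge1$.

For the analysis, sample in advance a complete trajectory $\omega_j$ of each plan. User $j$ follows $\omega_j$ until it is dropped. The following guarantee holds for every trajectory, however rare or valuable.

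**Theorem 2.** *Apply thinning to any plans whose initial slack and variance satisfy $S_0\ge\sqrt{W_0}+1$. For every user $i$ and every possible trajectory $\omega_i$,*

$$\Pr[i\text{ is ever dropped}\mid\omega_i]\le \frac1{S_0}+O\big(S_0^{-3/2}\big).$$

The following heuristic explains the rule. Think of the slack $s$ as a Brownian motion with remaining variance $w$. By (1), dropping a fraction $\delta$ of the users frees at least $\delta w$ of budget, so a unit of slack costs at most $1/w$. Away from the thinning boundary, the expected loss $f(s,w)$ should solve the heat equation. On the boundary, it should satisfy $f_s=-1/w$ and the smooth-fit condition $f_{ss}=0$. A multiple of the heat kernel meets these conditions on the curve $s=\sqrt w$.

A proof must also handle jumps, random changes in the variance, the conditioning on $\omega_i$, and the final steps, when $s$ is small. One lower-order correction to $f$ handles the jumps, the variance and the final steps. We handle the conditioning by leaving user $i$ out of the potential.

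### 3.2 A POTENTIAL FUNCTION

Fix $i$ and condition on $\omega_i$. The other trajectories remain independent, with their original laws. While $i$ is active, let

$$s=S+(\text{amount charged to } i)+b_i,\qquad w=\sum_{j\in A\setminus\{i\}}w_j,\qquad u=\sum_{j\in A\setminus\{i\}}(w_j-w_j^2).$$

A turn of user $i$ does not change $(s,w,u)$. By (1), we have $S\le s\le S+1$, $\ w\le W\le w+1/4$ and $0\le u\le w$.

An active user moves only when $S\ge\sqrt W+1$. Its turn lowers $S$ by at most 1 and raises $\sqrt W$ by at most $1/2$. A drop cannot lower $S-\sqrt W$. Hence $S\ge\sqrt W-1/2$ at all times, and

$$s\ge\sqrt w\ \text{ before an active user's turn},\qquad |s-\sqrt w|\le3\ \text{ before a drop}. \tag{2}$$

Choose a constant $D>0$ such that

$$63z-\tfrac D4\,z^{-9/4}e^{-1/(2z)}\le1\qquad(0<z\le1). \tag{3}$$

This is possible because the inequality is automatic for $z\le1/63$, and $z^{-9/4}e^{-1/(2z)}$ is bounded away from zero on $[1/63,1]$. Define

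$$f=\sqrt e\;w^{-1/2}e^{-s^2/(2w)},\qquad q=s\,w^{-5/4}e^{-s^2/(2w)},\qquad g=s^{-3/2}+8u\,s^{-7/2}+Dq,$$

with $f=q=0$ when $w=0$. These functions are smooth for $s>0$ and $w\ge0$. Both $f$ and $w^{-1/4}q$ solve the heat equation, so

$$\tfrac12f_{ss}-f_w=0,\qquad \tfrac12q_{ss}-q_w=-\frac q{4w}. \tag{4}$$

Under the scaling $(s,w,u)\mapsto(\lambda s,\lambda^2w,\lambda^2u)$, the function $f$ is homogeneous of degree $-1$ and $g$ is homogeneous of degree $-3/2$. Let $\phi$ be either function, with degree $-p$. Consider the cone $0\le u\le w\le4s^2$, whose section at $s=1$ is compact. On this cone,

$$\partial_s^\alpha\,\partial_w^\beta\,\partial_u^\gamma\,\phi=O\big(s^{-p-\alpha-2\beta-2\gamma}\big). \tag{5}$$

When $s$ is large, the line segments traced by the steps below lie in this cone, and $s$ changes by at most 1 along each of them.

**Lemma 3.** *If $s$ exceeds an absolute constant, a turn of an active user $j\ne i$ satisfies $E\,\Delta g\le0$ and $E\,\Delta(f+g)\le0$, conditionally on the past.*

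*Proof.* Let $c$ be the charge, and let $b_j',w_j'$ be the updated forecasts. Put

$$\xi=c+b_j'-b_j,\qquad\eta=w_j'-w_j,\qquad\sigma^2=E\xi^2,\qquad\tau^2=E\eta^2.$$

Then $|\xi|\le1$, $|\eta|\le1/4$ and $E\xi=0$. The law of total variance gives $E\eta=-\sigma^2$.

The increments are $\Delta s=-\xi$, $\Delta w=\eta$ and

$$\Delta u=(1-w_j-w_j')\eta=(1-2w_j)\eta-\eta^2.$$

Thus $|\Delta u|\le|\eta|$ and $E\Delta u\le-\sigma^2/2-\tau^2$.

Expand $\phi$ to second order. By (5), every second derivative other than $\phi_{ss}$ is $O(s^{-p-3})$, and so is every third derivative. Therefore

$$E\Delta\phi=\big(\tfrac12\phi_{ss}-\phi_w\big)\sigma^2+\phi_u\,E\Delta u+O(s^{-p-3})(\sigma^2+\tau^2).$$

For $f$, equation (4) gives $E\Delta f=O(s^{-4})(\sigma^2+\tau^2)$.

For $g$, let $z=w/s^2$, which is at most 1 by (2). Using $u\le w$, (4) and (3),

$$\tfrac12g_{ss}-g_w\le s^{-7/2}\Big(\tfrac{15}8+63z-\tfrac D4z^{-9/4}e^{-1/(2z)}\Big)\le\tfrac{23}8s^{-7/2},$$

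where the exponential term is read as zero at $z=0$. Since $g_u=8s^{-7/2}$,

$$E\Delta g\le-s^{-7/2}\big(\tfrac98\sigma^2+8\tau^2\big)+O(s^{-9/2})(\sigma^2+\tau^2).$$

For large $s$, the negative term dominates both this error and $E\Delta f$. ∎

**Lemma 4.** *Suppose a drop is about to occur and $s$ exceeds an absolute constant. Let $\Delta_j$ denote the change caused by dropping the active user $j\ne i$. Then $\Delta_jg\le0$ and $\Delta_j(f+g)\le-b_j/w$.*

*Proof.* Dropping $j$ moves $(s,w,u)$ by $(b_j,\,-w_j,\,-w_j+w_j^2)$. By (1), each entry is at most $b_j$ in absolute value. By (2), $y=s/\sqrt w$ equals $1+O(1/s)$ along the whole segment. On the segment, therefore,

$$f_s=-\frac{\sqrt e\,y\,e^{-y^2/2}}{w}=-\frac1w+O(s^{-3}),\qquad q_s=w^{-5/4}(1-y^2)e^{-y^2/2}=O(s^{-7/2}).$$

It follows that $g_s\le-\frac32s^{-5/2}+O(s^{-7/2})$. By (5), $f_w=O(s^{-3})$ and $g_w,g_u=O(s^{-7/2})$. Integrating along the segment gives

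$$\Delta_jf\le b_j\big(-1/w+O(s^{-3})\big),\qquad \Delta_jg\le b_j\big(-\tfrac32s^{-5/2}+O(s^{-7/2})\big).$$

Both claims follow for large $s$. ∎

### 3.3 THE GUARANTEE

*Proof of Theorem 2.* Choose $s_0\ge4$ so that both lemmas apply when $s\ge s_0$, and let

$$\Phi=f+s_0^{3/2}g.$$

This function is non-negative, and $\Phi\ge1$ whenever $0<s\le s_0$. Since $s_0^{3/2}\ge1$, the lemmas give $E\Delta\Phi\le0$ at turns and $\Delta_j\Phi\le-b_j/w$ at drops.

Let $Z=\Phi$ until the first moment at which $i$ is dropped or $s<s_0$. From then on, let $Z=1$. We claim that $Z$ is a supermartingale.

At a turn, this follows from Lemma 3. If the turn takes $s$ below $s_0$, then $s$ is still positive and $\Phi\ge1$, so replacing $\Phi$ by 1 can only decrease $Z$.

At a drop, $s$ does not decrease, and $w>0$ by (2). Hence

$$E\Delta Z=\frac1{|A|}\Big(1-\Phi+\sum_{j\in A\setminus\{i\}}\Delta_j\Phi\Big)\le\frac1{|A|}\Big(1-\frac1w\sum_{j\in A\setminus\{i\}}b_j\Big)\le0,$$

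where the last step uses $w_j\le b_j$.

There are at most $MT+M$ steps, and $Z$ ends at 1 if $i$ is dropped. The probability of that event is therefore at most the initial value of $\Phi$.

Initially $s\ge S_0$ and $w\le s^2$, so $g=O(S_0^{-3/2})$ by (5). Finally, $f=s^{-1}\sqrt e\,y\,e^{-y^2/2}\le1/s$ for every $y=s/\sqrt w$. ∎

*Proof of Theorem 1(a).* Concavity and $L(0)\ge0$ show that the plans are worth at least $\big(1-(\sqrt k+2)/k\big)L(k)$. They have $S_0\ge\sqrt k+1$ and $W_0\le k$, so Theorem 2 applies.

A user who is never dropped earns the full utility of its trajectory, and every other user earns at least zero. The policy thus retains a $1-1/\sqrt k-O(k^{-3/4})$ fraction of the plans' value. Multiplying the two factors proves the claim. ∎

Half of the loss in this bound pays for the initial reserve, and half pays for later corrections.

**Net Rewards.** In [6], charges are also subtracted from the objective. Thinning never raises a user's spend, so it lowers the plans' net value by at most a $(1+o(1))/\sqrt k$ fraction of their utility. That utility is at most their net value plus $k$. Theorem 1(a) therefore holds for net rewards with an extra additive loss of $(1+o(1))\sqrt k$.

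## 4 THE CONSTANT TWO IS SHARP

### 4.1 A PAY-PER-CLICK CAMPAIGN

Consider $M$ identical users. A user earns utility 1 at the last stage if it is served in all $T$ stages. Skipping a service is free, but it ends that user's campaign. Each service incurs a charge of 1 with probability $p=k/(MT)$, and no charge otherwise. Once a user has been charged, its later services are free.

Serving everyone costs at most $k$ in expectation, so $L(k)=M$.

Call a user *exposed* if it has never been skipped and never been charged. A strict policy can serve an exposed user only when at least one unit of budget remains. Its utility is at most $k$ plus the number of users exposed at the end.

### 4.2 A BOUND ON EVERY STRICT POLICY

Let $P_n(x)=e^{-x}x^n/n!$. Let $C_0$ be a large absolute constant, and let $m$ be an integer that is large compared with $C_0^2$. For $n\ge m$, define

$$a=1-\frac{C_0}{\sqrt m},\qquad F_n(x)=1-a\sqrt{2\pi e}\,P_n(x),\qquad h_n=n-2a\sqrt n.$$

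We may assume $a\ge1/2$ and $h_n\ge1$. For $n>m$, put $d_n=h_n-h_{n-1}>0$, and note that $F_n'=F_{n-1}-F_n$.

**Lemma 5.** *(i) For $n\ge m$, the function $xF_n(x)$ is non-decreasing on $x\ge0$. (ii) For $n>m$, if $xF_n(x)>h_n$, then $xd_n>h_n$.*

*Proof.* (i) The derivative is $1-a\sqrt{2\pi e}\,P_n(x)(n+1-x)$. For $0\le t\le n$, Stirling's bound and $\ln(1-y)\le-y-y^2/2$ give

$$P_n(n-t)\le(2\pi n)^{-1/2}e^{-t^2/(2n)}.$$

We also have $te^{-t^2/(2n)}\le\sqrt{n/e}$, and $P_n(x)\le P_n(n)$ for all $x$. The derivative is thus at least $1-a(1+\sqrt{e/n})$, which is non-negative when $C_0\ge\sqrt e$.

(ii) Put $x_n=h_n/d_n$. Uniformly in $a\in[1/2,1]$,

$$1-d_n=\frac a{\sqrt n}\big(1+O(1/n)\big),\qquad x_n=n-a\sqrt n+O(1).$$

Stirling's formula then gives

$$1-F_n(x_n)=\frac a{\sqrt n}\,e^{(1-a^2)/2}\big(1+O(n^{-1/2})\big).$$

Since $(1-a^2)/2\ge C_0/(2\sqrt m)$, a large enough $C_0$ ensures $F_n(x_n)\le d_n$. Hence $x_nF_n(x_n)\le h_n$. By (i), $xF_n(x)>h_n$ forces $x>x_n$. ∎

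*Proof of Theorem 1(b).* Let $\delta=k/T\le1/2$. Describe the start of a stage by three numbers:

- $\theta$, the fraction of users who are exposed;
- $r$, which is $\delta$ times the number of stages left;
- $n$, which is $m$ plus the integer part of the remaining budget.

We use the potential

$$\Psi_n(\theta,r)=\min\{\theta F_n(\theta r),\ h_n/r\},$$

with $h_n/0=\infty$. By Lemma 5(i), it lies in $[0,1]$ and is non-decreasing in $\theta$. It equals $\theta$ when $r=0$. It is Lipschitz in $(\theta,r)\in[0,1]\times[0,k]$, because the second term matters only when $r>h_n\ge1$. Below, $O_k(\cdot)$ hides constants that depend on $k$ and $m$, but not on $M$ or $T$.

It suffices to consider a deterministic strict policy. Condition on the start of a stage. If $n=m$, no exposed user can be served, and the next potential is zero.

Otherwise, let $\theta'\le\theta$ be the fraction of users who are exposed and would be served if no charge occurred during the stage. The probability of no charge is $(1-p)^{M\theta'}=1-\delta\theta'+O(\delta^2)$. The probability of two or more charges is $O(\delta^2)$. After one charge, the exposed fraction is at most $\theta$. Monotonicity and the Lipschitz property give

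$$E\Psi_{\rm next}\le(1-\delta\theta')\,\Psi_n(\theta',r-\delta)+\delta\theta'\,\Psi_{n-1}(\theta',r)+O_k\big(\delta^2+\delta(\theta-\theta')\big). \tag{6}$$

Write $x=\theta'r$. We bound the two main terms of (6) in two cases.

*Case 1: $\Psi_n(\theta',r)=\theta'F_n(x)$.* Bound both potentials by the first term of their minimum. The sum is at most

$$\theta'F_n(x)+\delta\theta'^2\big(F_{n-1}(x)-F_n(x)-F_n'(x)\big)+O_k(\delta^2),$$

and the middle term vanishes.

*Case 2: $\Psi_n(\theta',r)=h_n/r<\theta'F_n(x)$.* Then $r>1$, and $xd_n>h_n$ by Lemma 5(ii). Bound both potentials by the second term of their minimum. The sum is at most

$$\frac{h_n}r+\frac\delta{r^2}(h_n-xd_n)+O_k(\delta^2)\le\frac{h_n}r+O_k(\delta^2).$$

In both cases,

$$E\Psi_{\rm next}\le\Psi_n(\theta,r)+O_k\big(\delta^2+\delta(\theta-\theta')\big).$$

The exposed fraction never increases, and its expected decrease in this stage is at least $(1-\delta)(\theta-\theta')$. The errors over all $T$ stages therefore sum to $O_k(1/T)$ in expectation. Starting from $\theta=1$, $r=k$ and $n=m+\lfloor k\rfloor$, we obtain

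$$\frac{\mathrm{OPT}}{L(k)}\le\frac{h_{m+\lfloor k\rfloor}}k+O_k\Big(\frac1T\Big)+\frac kM\le1-\frac2{\sqrt k}+\frac mk+\frac{2C_0}{\sqrt{mk}}+O_k\Big(\frac1T+\frac1M\Big).$$

Take $m=\lceil k^{1/3}\rceil$, and then take $M$ and $T$ large. ∎

### 4.3 COMMITTED ALLOCATION AND REALLOCATION

We now apply two policies from [6] to this campaign. The *committed* policy solves the allocation problem once, and we let it hold back any margin it likes. DBRA solves the problem at every stage with the remaining budget. To make them strict, both stop serving exposed users when the budget reaches zero.

**Proposition 6.** *Let $k$ be a large integer, and let $M,T\to\infty$ in the campaign of Sec. 4.1. The committed policy loses an $\Omega(\sqrt{\log k/k})$ fraction of $L(k)$, whatever its margin. DBRA loses an $\Omega(\log k/\sqrt k)$ fraction.*

*Proof.* For fixed $k$, at most $k$ charges occur. Measure elapsed time by $p$ times the number of services given to exposed users. In the limit, the gaps between charges are independent unit exponentials $E_1,E_2,\dots$. The surviving fractions below are bounded, almost everywhere continuous functions of these gaps, so their expectations converge.

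A committed allocation of $\theta k$ funds a fraction $\theta$ of the users. Its limiting value per user is $\theta\Pr[\mathrm{Poisson}(\theta k)<k]$. If $1-\theta\ge\frac12\sqrt{\ln k/k}$, the claim is immediate. Otherwise, Stirling's formula gives $\Pr[\mathrm{Poisson}(\theta k)\ge k]\ge k^{-1/8-o(1)}$, which is a still larger loss.

DBRA funds as many exposed users as it can afford in expectation. Its slack after the $j$th charge and the ensuing reallocation satisfies

$$Q_0=0,\qquad Q_j=(Q_{j-1}+E_j-1)^+.$$

Let $H_j=(1-E_j-Q_{j-1})^+\le1$ be the shortfall at that charge. For $j<k$, reallocation retains a fraction $(k-j)/(k-j+H_j)$ of the exposed users. If the campaign ends before the $j$th charge, then $Q_j>k-j$, and the recursion produces no further shortfall up to index $k$. The surviving fraction is therefore at most $e^{-Y}$, where

$$Y=\sum_{j<k}\frac{H_j}{k-j+1}.$$

The variable $Q_j$ has the law of the maximum of the first $j$ steps of a random walk with increments $E_l-1$, started at zero. The formula for the mean of this maximum [18] gives

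$$EH_j=EQ_j-EQ_{j-1}=\frac1j\,E(E_1+\dots+E_j-j)^+=\Theta(j^{-1/2}).$$

Hence $EY=\Theta(\log k/\sqrt k)$.

When $H_j>0$, the recursion restarts from $Q_j=0$. The later terms of $Y$ then have the law of $Y$ with $k-j$ in place of $k$, so their conditional mean is bounded by an absolute constant. It follows that $EY^2=O(EY)$. By Cauchy–Schwarz,

$$E[1-e^{-Y}]\ge E\frac Y{1+Y}\ge\frac{(EY)^2}{EY+EY^2}=\Omega(EY).\qquad∎$$

Thus reallocating without a reserve can be worse than committing once with a suitable margin.

## 5 USERS WHO CAN EXHAUST THE BUDGET

Theorem 1 concerns large $k$. A standard subsampling argument covers every $k>1$.

**Proposition 7.** *For $k>1$, a polynomial-time strict policy earns at least $\frac{k-1}{4k}L(k)$.*

*Proof.* Compute plans for budget $k$, and keep each user independently with probability $(k-1)/(2k)$. Drop a kept user whenever a possible charge of its planned action exceeds the remaining budget.

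Condition on $\omega_i$ and on user $i$ being kept. The planned charges of the other kept users have total mean at most $(k-1)/2$. By Markov's inequality, they total at most $k-1$ with probability at least $1/2$. On that event, user $i$ is never dropped. ∎

At $k=1$, running only the most valuable user is strict and earns at least $\mathrm{OPT}/M$. Little more can be guaranteed efficiently.

**Theorem 8.** *Let $k=1$, let charges be known and encoded in binary, and fix $\varepsilon>0$. It is NP-hard to approximate OPT within a factor $M^{1-\varepsilon}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time strict policy always earns $\mathrm{OPT}/M^{1-\varepsilon}$. Moreover, $\rho(1)=0$.*

*Proof.* Let $G$ be a graph on $\{1,\dots,M\}$, where $M\ge2$, and let $\alpha$ be its independence number. We use the budget $B=2M^M$; dividing all charges by $B$ restores our scaling. Put $c_t=M^{t-1}$ and $\eta=M^{-2}$.

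There is one user per vertex, and there are $M$ rounds of two stages each. Round $t$ proceeds as follows.

1. Each user $j>t$ that is adjacent to $t$ and has not quit must either pay a *toll* $c_t$ or quit forever. Then user $t$, if it has not quit, becomes *lucky* with probability $\eta$.
2. If user $t$ is lucky, it may pay $B-c_t+1$ for a *prize* of utility 1.

All other steps are free and earn nothing. The instance has polynomial size.

The tolls paid by all users before round $t$ total at most $(M-1)\sum_{l<t}c_l=c_t-1$. So no user's own charges exceed $B$, as $k=1$ requires. Also, prize $t$ is affordable exactly when no earlier prize has been taken and no toll has been paid in round $t$.

Given an independent set $I$, pay the tolls of the users in $I$ only, take the first prize offered to one of them, and then stop paying. No toll is paid in any round $t\in I$, so this policy is strict. It earns

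$$1-(1-\eta)^{|I|}\ge\eta\big(|I|-\tfrac12\big).$$

Conversely, take a strict policy and fix its random seed. Sample the $M$ luck coins in advance, and consider the run in which all of them fail. Let $I$ contain those $t$ for which, in this run, user $t$ has not quit by round $t$ and no toll is paid in round $t$. The set $I$ is independent: if $t<j$ are adjacent and $j\in I$, then $j$ paid a toll in round $t$.

If coin $t$ is the only success, the actual run agrees with the all-fail run until that coin is revealed. A prize can then be taken only if $t\in I$. Two or more coins succeed with probability at most $\binom M2\eta^2\le\eta/2$, and total utility never exceeds 1. The policy therefore earns at most $\eta(|I|+\frac12)$. Together, the two bounds give

$$\big|\mathrm{OPT}/\eta-\alpha\big|\le\tfrac12.$$

For every $\varepsilon>0$, approximating $\alpha$ within $M^{1-\varepsilon}$ is NP-hard [19]. This proves the first claim.

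Next, suppose an efficient policy earns $\mathrm{OPT}/M^{1-\varepsilon}$. Simulating its all-fail run yields an independent set of expected size at least $\alpha/(2M^{1-\varepsilon})-\frac12$. Repeat the simulation polynomially many times, and return the largest set found, or a single vertex if that is larger. This approximates $\alpha$ within $O(M^{1-\varepsilon})$ with high probability, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, paying every toll and taking every prize costs at most $M^M+M\eta B\le B$ in expectation. The relaxed value is thus $M\eta$. For the complete graph, $\mathrm{OPT}\le3\eta/2$, so $\rho(1)=0$. ∎

## 6 CONCLUDING REMARKS

With non-negative utilities and a per-user cap of $1/k$ of the budget, strict enforcement costs a $(2+o(1))/\sqrt k$ fraction of the decomposed value in the worst case. Attaining this bound requires only one allocation and two running sums: the mean and the variance of the remaining planned spend. When a single user can exhaust the budget, no efficient method has a comparable guarantee under standard complexity assumptions.

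Two limitations remain. First, the constant 2 is proved sharp only when charges may be random. For known charges, we place the asymptotic constant between $1/\sqrt{2\pi}$ and 2, without determining it. Second, the constants in our error terms are large and unoptimized, and we have run no experiments. How reserve-and-thin performs at moderate budgets is an open question.
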